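# MINIMUM COST FLOWS BY LINEARLY MANY SHORTEST PATHS WHEN THE SUPPLIES ARE FEW-VALUED OR RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The assignment problem can be solved with $O(n)$ shortest path computations, whereas Orlin's algorithm for the uncapacitated minimum cost flow problem uses $O(n\log n)$. We remove the factor $\log n$ for two classes of supplies. In both, the network and its real costs are arbitrary and the solution is exact.

If the supplies are rational and take $r$ distinct values, a deterministic strongly polynomial algorithm uses $O(rn)$ shortest paths. In particular, $O(n)$ suffice for transportation between uniform distributions on two sets of different sizes.

If the supplies, apart from one that restores balance, are independent random variables with densities at most $\phi e^{-|t|}$, a randomized algorithm uses $O(n\log 2\phi)$ shortest paths in expectation. For constant $\phi$, in a non-adaptive sequence of such instances that differ by bounded amounts, each new instance takes only $O(n^{6/7}\sqrt{\log n})$.

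The first two bounds extend to networks with $m'$ finite capacities, with $n+m'$ in place of $n$, if the capacities also satisfy the hypothesis. We do not remove the factor for all inputs.

## 1. Introduction

Edmonds and Karp [1972] solved the minimum cost flow problem by a sequence of shortest path computations, taking in one binary digit of the supplies in each phase. Orlin [1989, 1993] showed that a node can be contracted once $O(\log n)$ of its digits have been processed. This gives $O(n\log n)$ shortest path computations on an uncapacitated network with $n$ nodes and $m$ arcs. To our knowledge it is still the best published strongly polynomial bound; see Karczmarz and Pilarski [2026].

For the assignment problem, $O(n)$ shortest paths are enough. The extra factor appears to be the price of long numbers, since each digit of each supply costs a shortest path. We ask whether the later digits must really cost as much as the first.

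In two opposite situations they need not: when the supplies repeat a few values, and when they are independently perturbed. In both, the costs of the phases have a sum that does not grow with the precision. Figure 1 compares the bounds. There $m'$ is the number of finite capacities, and "data" means supplies and finite capacities. The largest absolute value of a datum is $U$, and the sum of the absolute values is $W$.

| Due to | Hypothesis | Shortest path computations |
|---|---|---|
| Edmonds and Karp [1972] | integer data | $O((n+m')\log U)$ |
| Orlin [1989] | none | $O((n+m')\log n)$ |
| Goldfarb and Jin [1999] | integer data | $O(m\log(2+W/m))$ |
| Brunsch et al. [2015] | independent *costs* in $[0,1]$, densities at most $\phi$ | $O(mn\phi)$ expected |
| Theorems 1 and 4 | rational data with $r$ distinct values | $O((n+m')\min(r,\log n))$ |
| Theorems 2 and 4 | independent data, densities at most $\phi e^{-\lvert t\rvert}$ | $O((n+m')\log 2\phi)$ expected |

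FIGURE 1. NUMBERS OF SHORTEST PATH COMPUTATIONS

For example, take $n_1$ sources of supply $1/n_1$ and $n_2$ sinks of demand $1/n_2$, where $n_1$ and $n_2$ are of order $n$. This is the problem solved when two samples are compared by optimal transport. If $n_1$ and $n_2$ are coprime, the earlier bounds in Figure 1 give at best $O(n^3\log n)$ time on the complete bipartite network. Theorem 1 gives $O(n^3)$, as the Hungarian method does when $n_1=n_2$. Signature methods treat some special supply patterns as efficiently as assignment (Kleinschmidt, Lee and Schannath [1987]; Balinski and Rispoli [1993]), but not general $n_1$ and $n_2$.

When the costs as well as the data are integers of moderate length, far faster algorithms are known (Chen et al. [2022]; Haeupler, Jiang and Saranurak [2026]; arXiv:2612.21496). Their bounds depend on the length of the costs, and we do not compete with them on such inputs.

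Our algorithms add one step to Edmonds–Karp scaling. At the start of a phase, we cancel as much imbalance as possible on the arcs that already carry flow. These arcs form a forest, so the step takes linear time. Moving excess along tree arcs is familiar from the dual simplex methods of Orlin, Plotkin and Tardos [1993]. What is new here is the choice of roundings, and the proof that little imbalance survives the step.

Section 2 discusses what we count. Sections 3 and 4 give notation and optimality conditions, and Section 5 describes the new step. Section 6 treats few-valued supplies, and Section 7 treats random ones. Section 8 adds capacities, and Section 9 lists open questions.

## 2. On Counting Shortest Path Computations

We count single-source shortest path computations with non-negative lengths. Each takes $S(n,m)=O(m+n\log n)$ operations (Fredman and Tarjan [1987]), and a faster subroutine would benefit every row of Figure 1 alike. Our running times are the stated counts multiplied by $S(n,m)$. Arithmetic operations have unit cost. Unlike Orlin, we allow multiplication and division, which Section 6 uses to choose its scale factors.

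The factor $\log n$ in Orlin's bound is attained even with two supply values. Take a star with unit-cost arcs in both directions, $n/4$ leaves of supply $1$, and $3n/4$ leaves of demand $1/3$. After the phase with unit $\Delta=2^{-j}$, every sink has imbalance at least $\Delta/3$. Five phases later the total imbalance is $n\Delta/16+O(\Delta)$ or less, so $\Omega(n)$ augmentations have occurred in between. No arc carries more than 2, so nothing is contracted during the first $\log n-O(1)$ phases.

In this example a better unit is obvious. For supplies $1/n_1$ and $1/n_2$, however, a unit that divides both may be so small that quadratically many units must be shipped.

A linear count is the best possible for algorithms that start from zero flow and, like ours, bring an arc into use only through an augmenting path. In the star, each path has at most two arcs, and the optimum uses $n$.

## 3. Notations and Definitions

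Let $G$ be a directed network with nodes $0,1,\dots,n$, with $m$ arcs, and with real arc costs $c_e$. We assume $n\ge16$, and $\log$ has base 2. Let $B$ be the incidence matrix, with $+1$ at the tail of each arc and $-1$ at its head. A supply vector $b$ is *balanced* if its entries sum to zero. We write $b(Q)$ for the sum of $b$ over a node set $Q$. The uncapacitated problem is

$$\text{minimize } c\cdot x \quad\text{subject to}\quad Bx=b,\quad x\ge0. \tag{1}$$

**Assumption 1.** The costs are non-negative.

**Assumption 2.** The network is strongly connected.

**Assumption 3.** No cycle has cost zero. Here a cycle may use an arc backwards, at the negative of its cost.

The first two assumptions are obtained by the usual change of potentials and by expensive artificial arcs. For the third, number the arcs $1,\dots,m$, give arc $e$ the cost $(c_e,2^e)$, and compare pairs lexicographically. This has the effect of using $c_e+\delta2^e$ for a sufficiently small $\delta>0$.

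To cover capacities later, we describe the supplies by a *data vector* $\xi\in\mathbb R^n$.

**Assumption 4.** We have $b=L\xi$, where every column of the matrix $L$ has one entry $+1$, one entry $-1$, and zeros elsewhere. The column of $B$ for each arc $e$ equals $Lg_e$ for some $g_e\in\{0,\pm1\}^n$ with at most $q$ nonzero entries, where $q\in\{2,3\}$.

For an ordinary uncapacitated problem we take $\xi_i=b(i)$ for $i\ge1$, and node 0 has the balancing supply. Column $i$ of $L$ then has $+1$ at node $i$ and $-1$ at node 0, and $q=2$. In all cases $\|Lw\|_1\le2\|w\|_1$.

For $\phi\ge1$, a random data vector is *$\phi$-smooth* if its coordinates are independent and each has a density at most $\phi e^{-|t|}$ at every point $t$. The network and the costs are fixed before the data are drawn. The definition includes two standard models:

- arbitrary densities on $[-1,1]$ bounded by $\phi/3$, as in Beier and Vöcking [2004];
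- arbitrary values in $[-1,1]$ plus Gaussian noise of standard deviation $\sigma\le1$, as in Spielman and Teng [2004], with $\phi=2/\sigma$.

## 4. Optimality Conditions

Node potentials $\pi$ are *feasible* if every reduced cost $c_{ij}-\pi(i)+\pi(j)$ is non-negative. An arc is *tight* if its reduced cost is zero. By linear programming duality, any $x\ge0$ supported on the tight arcs of feasible potentials is optimal for the supplies $Bx$.

**Lemma 1.** *For every balanced $b$, problem (1) has a unique optimal flow, which is integral if $b$ is. Its support lies in a spanning tree $T$ such that every $y\ge0$ supported on $T$ is the optimal flow for $By$.*

**Proof.** Assumptions 1 and 2 ensure an optimum. Choose optimal potentials at a vertex of the dual polyhedron, normalized by $\pi(0)=0$. Their tight arcs connect all the nodes, and by Assumption 3 they contain no cycle. So they form a spanning tree $T$. Every optimal flow is supported on $T$, and a flow on $T$ is determined by the sums of $b$ over subtrees. ■

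For $z\in\mathbb Z^n$, let $X(z)$ be the optimal flow for the supplies $Lz$, and let $F(z)$ be its support. We regard $F(z)$ as a forest on all the nodes.

We use the successive shortest path method in its standard form (Edmonds and Karp [1972]; Orlin [1989, Lemma 2]). Let $x\ge0$ be integral and supported on the tight arcs of known feasible potentials, and let $b$ be integral and balanced. One shortest path computation moves a unit from a node with excess to a node with deficit and preserves these properties. Hence $\frac12\|b-Bx\|_1$ computations produce the optimal flow for $b$, together with its potentials.

## 5. Scaling with Repair

**Lemma 2.** *Let $F$ be a forest and let $b$ be integral. The minimum of $\|b-By\|_1$ over real $y\ge0$ supported on $F$ is attained by an integral $y$, which can be found in $O(n)$ operations.*

**Proof.** Root each tree. Let $f_v(t)$ be the least total absolute imbalance in the subtree of $v$ when $t$ units are withdrawn at $v$; here $t$ may be negative. We show by induction that $f_v(t)$ is a constant plus the distance from $t$ to an interval $I_v$ with integer ends.

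The amount $t_u$ that a child $u$ passes to $v$ must lie in $[0,\infty)$ or in $(-\infty,0]$, according to the direction of their arc. Let $I'_u$ be the nearest-point projection of $I_u$ onto that half-line. On the half-line, $f_u$ is a constant plus the distance to $I'_u$. Now

$$f_v(t)=\min\Big\{\sum_u f_u(t_u)+\Big|b(v)+\sum_u t_u-t\Big|\Big\}.$$

Moving $t_u$ to the nearest point of $I'_u$ lowers $f_u(t_u)$ by the distance moved, and raises the last term by no more. So we may take every $t_u$ in $I'_u$, and the claim holds with $I_v=b(v)+\sum_u I'_u$.

Compute the intervals from the leaves upward. Then descend, starting with $t=0$ at each root. At node $v$, greedily choose integers $t_u\in I'_u$ so that $b(v)+\sum t_u$ is the point of $I_v$ nearest to $t$. ■

Both of our algorithms start with $x=0$ and $\pi=0$, and then call the procedure of Figure 2 on a sequence of integer vectors.

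```
procedure PHASE(z');
{on entry x = X(z), and its support is tight for π}
begin
    replace x by an integral y ≥ 0 on F(z) minimizing ||Lz' − By||_1;
    while Bx ≠ Lz' do
        send one unit along a shortest path from an excess node
        to a deficit node, and update π;
end;
```

FIGURE 2. A SCALING PHASE WITH REPAIR

The *cost* of a phase is its number of shortest path computations.

**Lemma 3.** *PHASE$(z')$ ends with $x=X(z')$. Its cost is at most $\frac12\|Lz'-By\|_1$ for every real $y\ge0$ supported on $F(z)$. In particular, its cost is at most $\|z'-\rho z\|_1$ for every real $\rho\ge0$.*

**Proof.** The repair uses only tight arcs, so the first two statements follow from Lemma 2 and Section 4. For the third, take $y=\rho X(z)$. ■

The number $\rho$ need not be an integer. Thus the new unit of flow no longer has to divide the old one, and the next section exploits this freedom.

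## 6. Supplies with Few Distinct Values

### 6.1. Choosing the Scale Factors

Write $\langle a\rangle$ for the distance from $a$ to the nearest integer. Given $\beta\in\mathbb R^r$ and $j\ge0$, define

$$\varepsilon_j=\min\Big\{\max_k\langle t\beta_k\rangle:\ t\in\mathbb Z,\ |t-8^j|\le 8^j/7\Big\}.$$

Dirichlet's theorem supplies a good multiplier below a given size. We need one of every order of magnitude. Some orders may have none, but the total error is bounded.

**Lemma 4.** *For every $\beta\in\mathbb R^r$ we have $\sum_{j\ge0}\varepsilon_j\le3r$.*

**Proof.** Let $\ell\ge1$ be an integer. We claim that at most $r\ell$ indices $j$ have $\varepsilon_j>2^{-\ell}$.

Suppose that $r\ell+1$ indices do. For each subset $P$ of them, form the point $\big(\sum_{j\in P}8^j\big)\beta$ modulo 1. Divide $[0,1)^r$ into $2^{r\ell}$ cubes of side $2^{-\ell}$. Two different subsets give points in the same cube.

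Let $j$ be the largest index that lies in exactly one of the two subsets. Subtracting their sums in the appropriate order gives an integer $t$ with

$$|t-8^j|\le\sum_{i<j}8^i\le8^j/7\qquad\text{and}\qquad\max_k\langle t\beta_k\rangle\le2^{-\ell}.$$

This contradicts $\varepsilon_j>2^{-\ell}$ and proves the claim.

Every positive $\varepsilon_j$ lies in $(2^{-\ell},2^{1-\ell}]$ for some $\ell\ge2$. Hence $\sum_j\varepsilon_j\le\sum_{\ell\ge2}r\ell\,2^{1-\ell}=3r$. ■

The lemma is close in spirit to Goemans' bound on geometrically decreasing sequences of subset sums (see Radzik [1998]). Kane, Lovett and Moran [2017] also apply the pigeonhole principle to subset sums in this way.

### 6.2. The Algorithm

Let $\xi\ne0$ be rational. Let $\alpha_1,\dots,\alpha_r$ be the distinct nonzero values of $|\xi_i|$, with multiplicities $n_1,\dots,n_r$. We use two published results.

*Frank and Tardos [1987].* Given $\alpha\in\mathbb Q^r$ and a positive integer $n$, one can find $\alpha'\in\mathbb Z^r$ with $\|\alpha'\|_\infty\le2^{4r^3}(n+1)^{r(r+2)}$ such that $h\cdot\alpha'$ and $h\cdot\alpha$ have the same sign for all integer $h$ with $\|h\|_1\le n$. The number of arithmetic operations is polynomial in $r$ and $\log n$.

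*Micciancio and Voulgaris [2013].* In a rational lattice of dimension $d$, a vector closest to a given rational point in the Euclidean norm can be found deterministically in time $2^{O(d)}$ times a polynomial in the input length.

Let $\xi'$ arise from $\xi$ by replacing each $\pm\alpha_k$ with $\pm\alpha'_k$.

**Lemma 5.** *The optimal flow for $L\xi$ is supported on $F(\xi')$.*

**Proof.** For any node set $Q$, we have $(L\xi)(Q)=h\cdot\alpha$ and $(L\xi')(Q)=h\cdot\alpha'$ for one integer vector $h$ with $\|h\|_1\le n$. So these two sums have the same sign. Apply this to the components of $F(\xi')$, and to the two sides of each of its arcs. It follows that $F(\xi')$ carries a non-negative flow for $L\xi$, which is optimal by Lemma 1. ■

Put $U=\max_k\alpha'_k$ and $\beta=\alpha'/U$. For an integer $t$, let $z(t)$ be a nearest integer vector to $t\xi'/U$. Its rounding error is

$$D(t)=\|z(t)-t\xi'/U\|_1=\sum_k n_k\langle t\beta_k\rangle.$$

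Let $J=\lfloor\log_8U\rfloor$.

**Lemma 6.** *For each $j\le J$, an integer $t_j$ with $|t_j-8^j|\le8^j/2$ and $D(t_j)\le8n\varepsilon_j$ can be found in time $2^{O(r)}(\log n)^{O(1)}$.*

**Proof.** Put $w_k=\lceil\sqrt{n_k}\rceil$ and $E(t)=\big(\sum_k w_k^2\langle t\beta_k\rangle^2\big)^{1/2}$. By the Cauchy–Schwarz inequality, $D(t)\le\sqrt n\,E(t)$. Let $t^*$ attain $\varepsilon_j$, and put $E^*=E(t^*)$. Then $E^*\le2\sqrt n\,\varepsilon_j\le\sqrt n$. Every nonzero value of $E$ is at least $1/U$.

For each power of two $\lambda$ between $1/(2U)$ and $8\sqrt n$, minimize

$$\lambda^2\Big(\frac{t}{8^j}-1\Big)^2+\sum_k w_k^2(t\beta_k-p_k)^2$$

over integers $t,p_1,\dots,p_r$. This is a closest vector problem in dimension $r+1$. Among the minimizers found that satisfy $|t-8^j|\le8^j/2$, let $t_j$ be one with least $E(t)$.

If $E^*>0$, consider the $\lambda$ with $4E^*\le\lambda<8E^*$. If $E^*=0$, consider a $\lambda\le1/U$. In either case the minimum is at most $\lambda^2(1/49+1/16)<\lambda^2/4$. Its minimizer therefore has $|t-8^j|<8^j/2$ and $E(t)<\lambda/2$. In both cases this gives $E(t_j)\le4E^*$, and so $D(t_j)\le8n\varepsilon_j$. ■

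```
algorithm FEW-VALUES;
begin
    compute ξ' and t_0, ..., t_J, and set t_(J+1) := U;
    x := 0; π := 0;
    for j := 0 to J+1 do PHASE(z(t_j));
    output the flow for Lξ on the support of x;
end;
```

FIGURE 3. THE ALGORITHM FOR FEW DISTINCT VALUES

### 6.3. Accuracy and Complexity

**Theorem 1.** *Suppose that the data are rational and have at most $r\ge1$ distinct nonzero absolute values. Then problem (1) can be solved deterministically with $O(n\min(r,\log n))$ shortest path computations, in $O(n\min(r,\log n)\,S(n,m))$ time.*

**Proof.** Fix a small constant $\gamma>0$. If $r>\gamma\log n$, use Orlin's algorithm. Otherwise use FEW-VALUES. It is correct by Lemmas 3 and 5, because $z(U)=\xi'$.

Since $t_0=1$, the first phase costs at most $\|z(1)\|_1\le n$. For $j\le J$, the ratio $\rho=t_{j+1}/t_j$ is at most 24. By Lemma 3, the phase for $t_{j+1}$ costs at most

$$\|z(t_{j+1})-\rho z(t_j)\|_1\le D(t_{j+1})+24D(t_j).$$

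Since $D(U)=0$, Lemmas 4 and 6 bound the total cost by $n+25\cdot8n\cdot3r=O(rn)$.

There are $O(r^3+r^2\log n)=O(\log^3n)$ phases, each with $O(m)$ further work. If $\gamma$ is small enough, computing $\xi'$ and all the multipliers takes $O(n\log n)$ time. ■

**Corollary 1.** *The transportation problem between uniform distributions on $n_1$ and $n_2$ points, with arbitrary real costs, can be solved with $O(n_1+n_2)$ shortest path computations.*

## 7. Random Supplies

With $n$ unrelated supplies we cannot expect a multiplier to make all the rounding errors small. We instead round at random, as in Raghavan and Thompson [1987], and let the errors cancel on the forest.

Two things must be proved. First, few arcs have flows so small that they obstruct the cancellation. Second, the forest does not sort the positive errors from the negative ones, although it depends on those errors.

### 7.1. The Algorithm

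For a positive integer $K$, a *$K$-rounding* of $\xi$ is $z=\lfloor K\xi+\theta\rfloor$, where $\theta$ is uniform in $[0,1)^n$. Given $\xi$, the coordinates of $z-K\xi$ are independent, have mean zero, and are less than 1 in absolute value. In the algorithm, each coordinate can be generated by a binary search of $O(\log n)$ steps and an expected constant number of fair coin tosses.

```
algorithm RANDOM-SCALING;
begin
    if ||ξ||_1 > n log n then run Orlin's algorithm and stop;
    x := 0; π := 0; J := ⌈8 log n⌉ + 23;
    for j := 0 to J do
    begin
        draw a new 2^j-rounding z of ξ;
        PHASE(z);
    end;
    if the support of x carries a non-negative flow for Lξ
        then output that flow
        else run Orlin's algorithm;
end;
```

FIGURE 4. THE RANDOMIZED SCALING ALGORITHM

Let $z$ and $z^+$ be consecutive roundings, and put $d=z^+-2z$. Given $\xi$, the coordinates of $d$ are independent integers of mean zero with $|d_i|\le2$. By Lemma 3, every phase after the first costs at most $2n$.

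### 7.2. Few Arcs Are Thin

For a positive integer $s$, define

$$h_s(z)=n-|\{e:X_e(z)>s\}|.$$

This is the number of arcs with flow at most $s$ in the spanning tree of Lemma 1. We call these arcs *thin*. The arcs with flow above $s$ form a forest with $h_s(z)+1$ components.

The idea of the next proof is that raising the flow on a thin arc preserves optimality and changes only $q$ of the data. Dadush and Hähnle [2016] use a related translation within normal cones to analyze the shadow simplex method. Our densities may be irregular, so we raise many arcs at once and count.

**Lemma 7.** *Let $z$ be a $K$-rounding of a $\phi$-smooth vector. For integers $1\le k\le n$,*

$$\Pr[h_s(z)\ge k]\le\left[\frac{s+1}{K}\Big(\frac{140\,\phi\,n}{k}\Big)^{q}\right]^{k}.$$

**Proof.** Let $p_i(a)=\Pr[z_i=a]$. For fixed $\theta_i$, the event $z_i=a$ confines $\xi_i$ to an interval of length $1/K$ on which $|\xi_i|\ge(|a|-1)/K$. Hence

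$$p_i(a)\le p(a):=\frac{e\phi}{K}\,e^{-|a|/K},\qquad\text{and}\qquad\sum_{a\in\mathbb Z}p(a)\le\frac{e\phi}{K}(1+2K)\le9\phi.$$

For a set $I$ of coordinates, define

$$\nu_I(z)=\prod_{i\in I}p(z_i)\prod_{i\notin I}p_i(z_i).$$

This is at least the probability of $z$, and $\sum_z\nu_I(z)\le(9\phi)^{|I|}$.

For each $z$ with $h_s(z)\ge k$, fix a set $H$ of $k$ thin arcs in its tree. Let $I$ be the union of the supports of the vectors $g_e$ with $e\in H$, so that $|I|\le qk$. For each $t\in\{1,\dots,K\}^H$, put

$$z'=z+\sum_{e\in H}t_eg_e.$$

By Lemma 1, $X(z')$ is obtained from $X(z)$ by adding $t_e$ to the flow on each $e\in H$. The vectors $z$ and $z'$ agree outside $I$, and $\|z'-z\|_1\le qkK$. Therefore

$$\Pr[z]\le\nu_I(z)\le e^{qk}\,\nu_I(z'). \tag{2}$$

We now bound the number of pairs $(z,t)$ that produce a given pair $(I,z')$. Every arc of $H$ lies in $F(z')$ and has $g_e$ supported in $I$. The vectors $g_e$ of a forest are linearly independent, because their images $Lg_e$ are. So at most $qk$ arcs of $F(z')$ qualify, and there are at most $2^{qk}$ choices of $H$. There are at most $(s+1)^k$ choices of the old flows on $H$. These determine $t$, and hence $z$.

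Summing (2) over all pairs $(z,t)$ gives

$$K^k\Pr[h_s(z)\ge k]\le(2e)^{qk}(s+1)^k\sum_{|I|\le qk}(9\phi)^{|I|}.$$

Each $I$ is a union of $q$ sets of size at most $k$, so there are at most $(en/k)^{qk}$ sets $I$. The lemma follows, since $18e^2<140$. ■

### 7.3. The Rounding Errors Cancel

The next lemma holds for every data vector. It shows that a forest with few thin arcs has a short description, so there are too few such forests for any of them to fit the errors. This is the principle of sample compression (Littlestone and Warmuth [1986]).

**Lemma 8.** *Fix $\xi$ and an integer $s$ with $4\le s\le n$. Let $z$ be a $K$-rounding and $z^+$ an independent $2K$-rounding, and let $Y$ be the cost of the phase from $z$ to $z^+$. Then*

$$\mathbb E\big[Y\cdot\mathbf 1\{h_s(z)\le n/s\}\big]=O\Big(n\sqrt{(\log s)/s}\Big).$$

**Proof.** Consider an outcome $z$ with $h_s(z)\le n/s$.

*Dividing the forest into blocks.* Give each node a weight equal to the number of nonzero entries in its row of $L$. The total weight is $2n$. Root each component of the forest of arcs with flow above $s$, and process it from the leaves upward. The *load* of a node is its weight plus the loads of its unmarked children. Mark a node if it is a root or if its load exceeds $s$.

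The loads of the marked nodes sum to $2n$. So the number of marked nodes is at most $2n/s+h_s(z)+1$, and hence at most $k:=\lfloor4n/s\rfloor\le n$. Assign each node to its nearest marked ancestor, possibly itself. This partitions the nodes into at most $k$ *blocks*, each connected in $F(z)$. For a block $Q$, let $\chi_Q$ be the unit vector of its marked node.

For $w\in\mathbb Z^n$, define a signed flow $y(w)$ by sending $(Lw)(v)$ from each node $v$ along the forest to the marked node of its block. Then

$$By(w)=Lw-\sum_Q(Lw)(Q)\,\chi_Q. \tag{3}$$

Only arcs from unmarked nodes to their parents are used, and unmarked nodes have load at most $s$. Thus $|y_e(w)|\le s\|w\|_\infty$, and $y(w)$ is supported on arcs with $X_e(z)>s$.

*The cost is bounded by block sums.* Take $w=d=z^+-2z$. The flow $2X(z)+y(d)$ is non-negative and is supported on $F(z)$. By Lemma 3 and (3),

$$Y\le\tfrac12\sum_Q|(Ld)(Q)|=\tfrac12\,\sigma\cdot Ld \tag{4}$$

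for some vector $\sigma\in\{\pm1\}^{n+1}$ that is constant on blocks.

*Few partitions can occur.* Now take $w=\lfloor K\xi\rfloor-z\in\{0,-1\}^n$. The flow $X(z)+y(w)$ is non-negative, and its support is exactly $F(z)$. By Lemma 1 and (3), it is the unique optimal flow for the supplies

$$L\lfloor K\xi\rfloor+a,\qquad\text{where } a=-\sum_Q(Lw)(Q)\,\chi_Q.$$

Since $\xi$ is fixed, the vector $a$ determines $F(z)$. It is integral, has at most $k$ nonzero entries, and satisfies $\|a\|_1\le2n$. There are at most $\binom{n+1}{k}2^k\binom{2n+k}{k}$ such vectors.

Given $F(z)$, the blocks are determined by the arcs that join different blocks. There are fewer than $k$ of these, so there are at most $(en/k)^k$ choices. Given the blocks, there are at most $2^k$ choices of signs.

Let $\Sigma$ be the set of all sign vectors that are constant on the blocks of some outcome $z$ with $h_s(z)\le n/s$. If $\Sigma$ is empty, there is nothing to prove. Otherwise we have shown that

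$$\ln|\Sigma|=O\big(k\log(2n/k)\big)=O\big((n/s)\log s\big).$$

*Taking expectations.* The set $\Sigma$ is not random, and it is closed under negation. For each fixed $\sigma$, the quantity $\frac12\sigma\cdot Ld$ is a combination of the $d_i$ with coefficients in $\{0,\pm1\}$. Its terms are independent, have mean zero, and lie in $[-2,2]$. Hoeffding's lemma and the usual maximal inequality give

$$\mathbb E\max_{\sigma\in\Sigma}\tfrac12\,\sigma\cdot Ld\le\sqrt{8n\ln|\Sigma|}.$$

The maximum is non-negative, and by (4) it is at least $Y$ whenever $h_s(z)\le n/s$. ■

### 7.4. Accuracy and Complexity

**Lemma 9.** *Let $\xi$ be $\phi$-smooth, and let $s$ be an integer with $4\le s\le n/\log n$. If $K\ge4(140\phi)^qs^{q+1}$, then the phase from a $K$-rounding to a $2K$-rounding has expected cost $O(n\sqrt{(\log s)/s})$.*

**Proof.** Apply Lemma 7 with $k=\lceil n/s\rceil\ge\log n$. The expression in brackets is at most $1/2$, so $\Pr[h_s(z)>n/s]\le1/n$. The cost never exceeds $2n$, so this event contributes at most 2. Lemma 8, averaged over $\xi$, bounds the rest. ■

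**Theorem 2.** *On every input, RANDOM-SCALING returns the optimal flow after $O(n\log n)$ shortest path computations. For any fixed network and costs and $\phi$-smooth data, the expected number is $O(n\log2\phi)$, and the expected time is $O(n\log(2\phi)\,S(n,m))$.*

**Proof.** Correctness follows from Lemmas 1 and 3. If the loop is entered, its first phase costs at most $\|\xi\|_1+n\le n\log n+n$, and each other phase costs at most $2n$. This proves the first statement. It also proves the second when $\phi>n$, so assume $\phi\le n$.

Since $\Pr[|\xi_i|>t]\le2\phi e^{-t}$, we have $\mathbb E\|\xi\|_1\le n(1+\ln2\phi)$. If the opening test calls Orlin's algorithm, that call costs $O(n\log n)=O(\|\xi\|_1)$. So this call and the first phase together have expected cost $O(n\log2\phi)$. We bound the remaining cost as if the loop were always run.

For the phase that starts from a $K$-rounding, put

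$$s=\left\lfloor\min\left\{\Big(\frac{K}{4(140\phi)^q}\Big)^{1/(q+1)},\ \frac{n}{\log n}\right\}\right\rfloor.$$

The phases fall into three groups.

1. There are $O(\log2\phi)$ phases with $s<4$. Each costs at most $2n$.
2. After these, $s$ at least doubles every $q+1$ phases until it reaches $\lfloor n/\log n\rfloor$. The bounds of Lemma 9 decrease geometrically and sum to $O(n)$.
3. At most $J$ phases remain, each of expected cost $O(\sqrt n\log n)$. Their total is $O(\sqrt n\log^2n)$.

Finally, let $z$ be the last rounding, with $K=2^J$. Suppose $h_n(z)=0$. Then $F(z)$ is a spanning tree whose flows all exceed $n$. Replacing $z$ by $K\xi$ changes each tree flow by at most $\|z-K\xi\|_1<n$, so the final test succeeds. By Lemma 7 with $k=1$, the test fails with probability at most

$$\frac{(n+1)(140\phi n)^3}{2^J}\le\frac{2\cdot140^3\,n^7}{2^{23}\,n^8}\le\frac1n.$$

The final call to Orlin's algorithm therefore adds $O(\log n)$ to the expected count. The other work is $O(m+n\log n)$ per phase in expectation. ■

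### 7.5. Changing the Supplies

Since the late phases are cheap, they can be repeated whenever the supplies change.

**Theorem 3.** *Fix an uncapacitated network with $q=2$, its costs, and constants $\phi$ and $R$. Let $\xi^0,\xi^1,\dots$ be data vectors that are independent of the algorithm's random choices. Suppose that each is $\phi$-smooth and that $\mathbb E\|\xi^t-\xi^{t-1}\|_1\le R$. After an expected $O(n)$ shortest path computations for $\xi^0$, each later instance can be solved exactly with an expected $O(n^{6/7}\sqrt{\log n})$.*

The vectors may depend on one another. For example, each step may redraw one supply.

**Proof.** We may assume that $n$ is large. Put $s=\lceil n^{2/7}\rceil$, and let $K$ be the least power of two with $K\ge4(140\phi)^2s^3$. Then $K=O(n^{6/7})$.

Draw $\theta$ once, and store the optimal flow and potentials for $z^t=\lfloor K\xi^t+\theta\rfloor$. For $t=0$ they are found by the loop of Figure 4, at expected cost $O(n)$.

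For real numbers $a,a'$ and uniform $\theta_i$, the expectation of $|\lfloor a+\theta_i\rfloor-\lfloor a'+\theta_i\rfloor|$ is $|a-a'|$. By Lemma 3 with $\rho=1$, passing from $z^{t-1}$ to $z^t$ has expected cost at most $KR$.

Now run the rest of RANDOM-SCALING on a copy of the stored solution. The vector $z^t$ is a $K$-rounding of a $\phi$-smooth vector. By the proof of Theorem 2, the expected cost is $O(n\sqrt{(\log s)/s}+\sqrt n\log^2n)=O(n^{6/7}\sqrt{\log n})$. ■

## 8. Capacitated Minimum Cost Flow Problem

Suppose that $m'$ arcs have finite capacities, and that there are no parallel arcs. We use the standard transformation. An arc $(i,j)$ with capacity $u$ and cost $c$ is replaced by a node $k$, an arc $(i,k)$ of cost $c$, and an arc $(j,k)$ of cost 0. The supply of $j$ is raised by $u$, and $k$ has demand $u$.

For strong connectivity, add expensive artificial arcs in both directions between node 0 and the other original nodes, and from each new node to node 0. The original problem is infeasible exactly when the optimum uses an artificial arc.

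Take as data the supplies $b(1),\dots,b(n)$ and the $m'$ capacities. There is one datum for each node other than node 0. Let $\ell_i$ be the column of $L$ for $b(i)$, with $\ell_0=0$. The column $\ell_k$ for the capacity above has $+1$ at $j$ and $-1$ at $k$.

An arc between original nodes $i$ and $i'$ has incidence vector $\ell_i-\ell_{i'}$. The arcs $(j,k)$, $(i,k)$ and $(k,0)$ have incidence vectors

$$\ell_k,\qquad\ell_i-\ell_j+\ell_k,\qquad\ell_j-\ell_k.$$

So Assumption 4 holds with $q=3$, and Theorems 1 and 2 apply with $n+m'$ in place of $n$.

Each new node has at most three neighbors, all of them original nodes. As in Orlin [1989, Section 7], it can be bypassed by a constant number of arcs during a shortest path computation, and its distance can be recovered afterwards. Each computation thus still takes $O(S(n,m))$ time. This proves the following.

**Theorem 4.** *Consider a minimum cost flow problem with $m'$ finite capacities and arbitrary real costs satisfying Assumption 1.*

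*(a) If the supplies and finite capacities are rational and have at most $r\ge1$ distinct nonzero absolute values, it can be solved deterministically with $O((n+m')\min(r,\log n))$ shortest path computations.*

*(b) If $b(1),\dots,b(n)$ and the finite capacities together form a $\phi$-smooth vector, it can be solved exactly with an expected $O((n+m')\log2\phi)$ shortest path computations.*

*In each case the time bound is the stated count multiplied by $S(n,m)$.* ■

## 9. Future Directions

**Arbitrary supplies.** Whether $o(n\log n)$ shortest paths suffice for every input remains open. Lemma 8 holds for all data, so it shows where the difficulty lies for RANDOM-SCALING. A phase can have linear expected cost only if, with probability bounded away from zero, a constant fraction of the tree arcs carry a bounded number of units. A hard instance must be nearly degenerate in this sense at many scales.

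**The dependence on $r$.** Theorem 1 improves on Orlin's bound only when $r=o(\log n)$. A bound of $O(n\log2r)$ would connect the assignment problem to the general case.

**Changing supplies.** We have no reason to think that the exponent $6/7$ in Theorem 3 is the best possible.
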